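# Dynamic Routing in Multidestination Networks with Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract—We study dynamic routing in Segall's fluid model of a directed network with $n$ nodes, $m$ links, any number of destinations, unlimited buffers, and no propagation delay. The input is arbitrary. A causal strategy, whose link capacities are multiplied by $s$, is compared with controls that have the original capacities but know the entire input. We show that for $s=16+7\log_2 m$, one causal strategy holds no more traffic than any such control at every time. For $s=2q+3$, with $q$ a positive integer, a causal strategy has total delay within a factor $24(8m)^{1/q}$ of the minimum on every input of finite volume.**

**Conversely, for every $s\ge1$ we construct networks on which every causal strategy, even a randomized one, exceeds the minimum total delay by a factor $n^{\Omega(1/s)}$. Thus, for $s\ge5$, the best worst-case delay ratio is $n^{\Theta(1/s)}$ up to constant factors. A capacity factor of order $\log n$ is necessary for any bounded ratio and sufficient for ratio one at all times.**

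## I. INTRODUCTION

### A. Purpose

Segall [1] posed minimum delay routing as a problem of controlling the queues of a network. For one destination and constant input rates, the problem has a strong solution. Hajek and Ogier [2] and Sasaki and Hajek [3] showed that a suitable constant flow, relaxed as nodes empty, minimizes the traffic in the network at all times. With several destinations and known input rates, the minimum delay can be approximated efficiently [4].

A working network has many destinations and does not know its future input. We ask how much capacity makes up for this ignorance, following the method of comparison in [5] and [6]. Our main result determines the tradeoff between capacity and delay, up to constants in the exponent, for all capacity factors $s\ge5$. At a logarithmic factor, the conclusion of [3] is recovered for arbitrary inputs and destinations, and the control is again built from initial flows and flow relaxation.

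The closest earlier work concerns scheduling under packing constraints [7]. In routing terms, that model forbids storage at intermediate nodes, both to the strategy and to the control it is compared with. For a single destination, any factor $s>1$ then gives a bounded delay ratio [8]. For $d$ general constraints, Jäger, Lindermayr, and Zondervan [9] obtain ratio 4 with $s=O(\log d)$, and they show that ratio $K$ requires $Ks^2=\Omega(\log d)$. Their algorithm allows weights and unknown job lengths, which we do not treat.

Our upper bounds hold against controls that store traffic anywhere, and the first holds with ratio one at each instant. Our lower bound is polynomial, rather than logarithmic, for fixed $s$. It relies on storage, so it does not close the gap left in [9].

Total delay for discrete packets has been studied on lines [10] and trees [11]. Our lower bound also applies to packets, and it rules out a bounded ratio at bounded speed on general directed graphs. A tradeoff of similar shape, between bandwidth and absolute buffer size on a line, appears in [12].

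The model is given in the next two subsections. Section II treats logarithmic capacity factors, Section III treats smaller ones, and Section IV gives the lower bound. Section V concludes. The proofs are in the Appendixes.

### B. The Network Model

A network is a triple $(N,L,C)$, where $(N,L)$ is a directed graph without parallel links and $C_e>0$ is the capacity of link $e$. Put $n=|N|$ and $m=|L|$. For a link flow $f$, let $(Bf)_i$ be the net flow into node $i$. For nonnegative vectors, $|x|$ is the sum of the coordinates and $x\wedge y$ is the coordinatewise minimum. We write $[x]_+$ for the positive part.

A *pair* $j=(i,\delta)$ consists of an origin $i$ and a different node $\delta$ reachable from it. An *input* $A$ assigns to each pair a nonnegative, nondecreasing, right-continuous function $A_i^\delta(t)$, the traffic that has arrived by time $t\ge0$. Initial traffic is included in $A(0)$, and $A_i^\delta=0$ if $(i,\delta)$ is not a pair. The *volume* of $A$ is $\lim_{t\to\infty}|A(t)|$.

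A *control of speed $s$* is a family of measurable functions $u_e^\delta(t)\ge0$ with $\sum_\delta u_e^\delta(t)\le sC_e$, where $u_e^\delta=0$ on links leaving $\delta$. The state is

$$x_i^\delta(t)=A_i^\delta(t)+\int_0^t(Bu^\delta(\tau))_i\,d\tau,\qquad i\ne\delta .$$

The control is *admissible* if the state stays nonnegative. Its backlog, delivered traffic, and total delay are

$$X^u(t)=|x(t)|,\qquad Y^u(t)=|A(t)|-X^u(t),\qquad D(u)=\int_0^\infty X^u(t)\,dt .$$

A *strategy* assigns an admissible control to each input. It is *causal* if inputs that agree on $[0,t]$ receive controls that agree almost everywhere on $[0,t]$. A randomized strategy is one drawn at random, independently of the input. A *reference control* $u^*$ is any admissible control of speed one. It may be chosen with knowledge of the whole input.

### C. Flow Relaxation and Slotted Inputs

Let $P$ be the set of vectors $v=(v_j)$ for which there are flows on simple paths that carry rate $v_j$ for each pair $j$ and together respect the capacities $C$. The set $P$ is a polytope, and $0\le v'\le v\in P$ implies $v'\in P$.

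Suppose that amounts $x=(x_j)$ wait at their origins and that $v\in sP$. The *relaxation* of $v$ keeps the path flows of pair $j$ switched on until $x_j$ has been delivered, and then switches them off. This is an admissible control of speed $s$. It stores nothing in transit, and it delivers $|tv\wedge x|$ by time $t$.

An input is *$\eta$-slotted* if traffic arrives only at multiples of $\eta$. Any input can be made slotted by holding arrivals until the next such multiple, which gives

$$A^\eta(t)=A(\eta\lfloor t/\eta\rfloor).$$

Our strategies are explicit for each $\eta>0$, and their guarantees have an additive error proportional to $\eta$. A nonconstructive limit, described in Appendix I, removes this error.

## II. INITIAL FLOWS THAT MATCH EVERY REFERENCE CONTROL AT ALL TIMES

### A. An Iterative Method

Fix $x\ge0$. For $\lambda\ge0$, define

$$M(\lambda)=\max\{|y|:y\in P,\ y\le\lambda x\},\qquad \Gamma(v,\lambda)=M(\lambda)-|v\wedge\lambda x| .$$

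We call $v$ *dominant* for $x$ if $\Gamma(v,\lambda)\le0$ for all $\lambda$.

If there is no further input, a reference control delivers at most $tM(1/t)$ by time $t$. Dominance therefore says that the relaxation of $v$ does at least as well at every time. For one destination, the optimal initial flow of [3] gives a dominant vector in $P$. For several destinations we use the following iteration. Start from $v^0=0$, and put $\epsilon_k=(2/3)^k|C|$.

*Iteration $k$:* If $\Gamma(v^k,\lambda)<2\epsilon_k/3$ for all $\lambda$, set $v^{k+1}=v^k$. Otherwise proceed as follows.

1. Find the least $\lambda_k$ with $\Gamma(v^k,\lambda_k)\ge2\epsilon_k/3$, and a vector $y$ attaining $M(\lambda_k)$.
2. Route $[y-v^k]_+$ within the capacities $C$. Delete every path that uses a link with $C_e\le\epsilon_k/(3m)$.
3. Scale the remaining flow down to total rate $\epsilon_k/3$, and add it to $v^k$ to obtain $v^{k+1}$.

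*Theorem 1:* The iteration is well defined, and $\Gamma(v^k,\lambda)\le\epsilon_k$ for all $k$ and $\lambda$. The iterates increase to a vector $v(x)$ that is dominant for $x$ and lies in $(4+\log_{3/2}m)P$.

The proof is in Appendix II. Since $|v^k\wedge\lambda x|$ has at most $n^2$ linear pieces, Step 1 requires at most $n^2$ linear programs.

Theorem 1 serves here as a tool. It is a form of approximate majorization, studied by Goel and Meyerson [13]. Cho and Goel [14] obtain a factor logarithmic in the network size and in the ratio of the capacities. The deletion in Step 2 avoids dependence on that ratio.

### B. The State-Dependent Strategy

Let $S_\eta$ be the following strategy. At each multiple of $\eta$, observe the state $x$ and apply the relaxation of $4v(x)$ for $\eta$ time units. No forecast and no record of the past is used. By Theorem 1, the speed is at most $16+7\log_2m$.

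*Theorem 2:* For every input, every reference control $u^*$, and every $t\ge0$, the control $u$ produced by $S_\eta$ satisfies

$$X^u(t)\le X^{u^*}(t)+2\eta|C| .$$

Moreover, there is a causal strategy of speed $16+7\log_2m$ whose control satisfies $X^u(t)\le X^{u^*}(t)$ for all inputs, all $u^*$, and all $t$.

Theorem 2 is proved in Appendix III. Note that a different reference control may be chosen for each $t$. Integrating gives the following.

*Corollary 1:* For every nonnegative measurable weight $\kappa$, the second strategy of Theorem 2 has $\int\kappa(t)X^u(t)\,dt$ no larger than that of any reference control.

## III. STRATEGIES FOR SMALLER SPEEDS

For smaller $s$ we bound the total delay. The strategy delivers as much as it can in windows of geometrically increasing length, an idea familiar from scheduling [17]. Each window length needs its own share of capacity, and the number of lengths in use is unbounded. We therefore close a link to short windows when much traffic is being served in longer ones.

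Fix an integer $q\ge1$ and let $R=\lceil(8m)^{1/q}\rceil\ge2$. Take a slotted input, and choose the unit of time so that $\eta=1$. A *window of scale $k\ge0$* is an interval $I=[iR^k,(i+1)R^k)$ with $i\ge0$ an integer. Its *service interval* is $I+2R^k$.

When $I$ ends, it is assigned a *batch* $b^I$ as follows. Windows that end together are treated in increasing order of scale.

1. Let $r^I$ be the vector of traffic that arrived during $I$ and belongs to no batch of smaller scale.
2. Let $\mu_I$ be the total volume of the batches of larger scale whose service intervals contain that of $I$. Call link $e$ *closed* for $I$ if
$$8mR^{k+1}C_e<\mu_I . \tag{3.1}$$
3. Choose $b^I\le r^I$ to maximize $|b^I|$ among the vectors that can be routed within capacities $2R^kC$ without using closed links.
4. Send $b^I$ along those routes at the constant rate $b^I/R^k$ during the service interval of $I$.

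The windows counted in Step 2 end strictly before $I$ does. The rule is therefore well defined and causal.

*Theorem 3:* For every network and every integer $q\ge1$, there is a causal strategy of speed $2q+3$ such that

$$D(u)\le24(8m)^{1/q}D(u^*)$$

for every input of finite volume and every reference control $u^*$.

The strategy is the limit of the batch rule as $\eta\to0$. The proof is in Appendix IV.

## IV. A LOWER BOUND FOR ALL CAUSAL STRATEGIES

The strategies above never store traffic in transit. The next theorem applies to all causal strategies, including those that do.

*Theorem 4:* Let $s\ge1$, and let $\beta$ be a positive multiple of 10. There are a network with unit capacities and at most $\beta^{123s}$ nodes, a random input of finite volume, and a number $D_0>0$ with the following properties.

1. Every realization of the input has a reference control with total delay at most $D_0$.
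2. Every causal strategy of speed $s$, randomized or not, has expected total delay at least $\beta D_0/64$.

The construction is in Appendix V. A message must enter one of two lanes before it can know which will be clear. If it guesses wrongly or waits, it must either suffer a long delay or pass through smaller copies of the network while they carry traffic of their own. Each level of this recursion adds a constant load to the same links at the same times. A reference control avoids all of these conflicts.

Let $\rho(n,s)$ be the infimum of the numbers $K\ge1$ with the following property: every network with at most $n$ nodes has a causal strategy of speed $s$ satisfying $D(u)\le KD(u^*)$ for all inputs of finite volume and all reference controls.

*Corollary 2:* For $s\ge5$,

$$\frac1{128}\,n^{1/(123s)}\le\rho(n,s)\le192\,n^{14/s}.$$

The lower bound holds for all $s\ge1$. For each fixed $K\ge1$, the speed needed for $\rho(n,s)\le K$ is $\Theta(\log n)$.

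*Proof:* The lower bound is trivial if $n^{1/(123s)}<10$. Otherwise apply Theorem 4 with $\beta$ the largest multiple of 10 not exceeding $n^{1/(123s)}$. For the upper bound, apply Theorem 3 with $q=\lfloor(s-3)/2\rfloor\ge s/7$, and use $m\le n^2$. The last statement follows from the lower bound and Theorem 2. □

In the usual packet model, a link carries one packet per round and a packet crosses at most one link per round. An algorithm of integer speed $s$ performs $s$ rounds for each round of the optimal schedule. The following is also proved in Appendix V.

*Corollary 3:* On directed graphs with at most $n$ nodes, every online packet routing algorithm of speed $s$, randomized or not, has competitive ratio at least $n^{1/(246s)}/128$ for total delay, provided that $n\ge10^{246s}$.

## V. CONCLUSION

With a logarithmic increase in capacity, initial flows and flow relaxation match every clairvoyant control at all times, for any input and any number of destinations. In general directed networks, no smaller order of increase gives even a bounded ratio of total delays. Between speed 5 and logarithmic speed, the best ratio is $n^{\Theta(1/s)}$ up to constant factors.

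We have not tried to optimize the constants, and we give no upper bound for $s<5$. Theorem 3 concerns total delay only, not the backlog at each time. The lower bound uses one-way links, so networks with symmetric capacities may admit better bounds.

## APPENDIX I
## PARCELS AND LIMITS

For a 1-slotted input, call $[k,k+1)$ *step $k$*.

*Claim 1:* Let $u$ be admissible for a 1-slotted input. The traffic can be divided into *parcels*, each of which starts at its origin when it arrives and, in each step, either stays in place or moves along a path, so that the following hold.

1. The volume of parcels crossing a link in a step is at most the amount that $u$ sends over the link in that step.
2. The volume of parcels delivered in each step equals the amount that $u$ delivers in that step.
3. Define the *wait* of a parcel as the index of its delivery step minus its arrival time, or $\infty$ if it is never delivered. The sum of volume times wait over all parcels is at most $D(u)$.

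*Proof:* Integrate $u^\delta$ over step $k$. By admissibility, the resulting static flow has net outflow at most $x_i^\delta(k)$ at each node $i\ne\delta$. Decompose it into cycles and into paths from nodes of net outflow to nodes of net inflow. Discard the cycles, and split the parcels present among the paths. Doing this step by step proves 1) and 2).

Throughout step $k$, the backlog is at least the volume of parcels that have arrived and are still undelivered after that step. Summing over $k$ proves 3). □

*Claim 2:* Suppose that for each $\eta=1,1/2,1/3,\dots$ we have a causal strategy of speed $s$, with controls $u^\eta$. Then there is a causal strategy of speed $s$ whose control $u$ satisfies, for every input,

$$X^u(t)\le\limsup_{\eta\to0}X^{u^\eta}(t)\ \text{ for all }t,\qquad D(u)\le\limsup_{\eta\to0}D(u^\eta).$$

*Proof:* Fix one nonprincipal ultrafilter on the values of $\eta$, the same for all inputs. Let $U(t)$ be the limit of $\int_0^tu^\eta$ along it. These integrals have a common Lipschitz constant, so the limit exists and the convergence is uniform on bounded intervals.

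Monotonicity, the capacity constraints, and nonnegativity of the state are closed conditions on the integrals. Hence the derivative $u$ of $U$ is an admissible control of speed $s$. The value $U(t)$ depends only on the input on $[0,t]$, so the strategy is causal. Both $X^{u^\eta}(t)$ and $\int_0^TX^{u^\eta}$ converge along the ultrafilter to the corresponding quantities for $u$. Letting $T\to\infty$ completes the proof. □

We also use the inequalities

$$A(t-\eta)\le A^\eta(t)\le A(t), \tag{A.1.1}$$

where all functions vanish at negative times. They show that a control admissible for $A^\eta$ is admissible for $A$. They also show that if $u^*$ is admissible for $A$, then the delayed control $u^*(\cdot-\eta)$ is admissible for $A^\eta$.

## APPENDIX II
## PROOF OF THEOREM 1

The function $M$ is continuous and satisfies $0\le M\le|C|$. Thus $\Gamma(v^0,\cdot)\le\epsilon_0$. Suppose that $\Gamma(v^k,\cdot)\le\epsilon_k$. If the iteration leaves $v^k$ unchanged, then $\Gamma(v^{k+1},\cdot)\le\epsilon_{k+1}$ at once.

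Otherwise $\lambda_k$ exists by continuity. Since $y\le\lambda_kx$,

$$|[y-v^k]_+|=|y|-|y\wedge v^k|\ge\Gamma(v^k,\lambda_k)\ge2\epsilon_k/3 .$$

Step 2 removes total rate at most $\epsilon_k/3$, so Step 3 is possible. Every coordinate that increases satisfies $v_j^{k+1}\le y_j\le\lambda_kx_j$. Hence, for $\lambda\ge\lambda_k$,

$$\Gamma(v^{k+1},\lambda)=\Gamma(v^k,\lambda)-\epsilon_k/3\le\epsilon_{k+1}.$$

For $\lambda<\lambda_k$, we have $\Gamma(v^{k+1},\lambda)\le\Gamma(v^k,\lambda)<\epsilon_{k+1}$ by the choice of $\lambda_k$. This completes the induction. The increments are summable, so the iterates converge, and their limit is dominant.

Now fix a link $e$. Iteration $k$ places load at most $\min\{C_e,\epsilon_k/3\}$ on it, and places none unless $\epsilon_k/3<mC_e$. At most $1+\log_{3/2}m$ iterations have $C_e<\epsilon_k/3<mC_e$. Those with $\epsilon_k/3\le C_e$ contribute a geometric sum of at most $3C_e$. The total load is therefore at most $(4+\log_{3/2}m)C_e$. □

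## APPENDIX III
## PROOF OF THEOREM 2

First let the input be slotted. A change in the unit of time scales $P$ and $v(x)$ together and preserves dominance, so we may take $\eta=1$. Fix a reference control $u^*$ and an integer $T\ge1$. We show that

$$Y^u(T)\ge Y^{u^*}(T). \tag{A.3.1}$$

Let $a(k)$ be the vector of arrivals at time $k$. Arrivals at time $T$ or later do not affect (A.3.1), so take them to be zero. Apply Claim 1 to $u^*$, and let $g(k)\le a(k)$ be the part of $a(k)$ that it delivers by time $T$. Put $g(k)=0$ for $k<0$. Delivered parcels that arrive at time $l$ or later make their whole journey within $T-l$ steps. Hence

$$g(l)+\cdots+g(k)\in(T-l)P\qquad\text{for all integers }l\le k<T. \tag{A.3.2}$$

*Definition:* Let $\lambda_k=2/(T-k+1)$ for $0\le k<T$, and define

$$z(0)=g(0),\qquad z(k+1)=(1-\lambda_k)z(k)+g(k+1).$$

Since $\lambda_{T-1}=1$ and $g(T)=0$, we have $z(T)=0$. This comparison system drains at a rate inversely proportional to the remaining time, as in speed scaling [15]. Measuring the lag behind another schedule, as we do below, is also a standard device [16].

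*Claim 3:* $\lambda_kz(k)\in4P$ for $0\le k<T$.

*Proof:* Put $d=T-k$. Then $1-\lambda_k=(d-1)/(d+1)$. Solving the recursion and summing by parts gives

$$z(k)=\sum_{l\le k}\frac{d(d+1)\,g(l)}{(T-l)(T-l+1)}
=d(d+1)\sum_{i\ge d}\frac{2}{i(i+1)(i+2)}\sum_{l=T-i}^{k}g(l).$$

The inner sum lies in $iP$ by (A.3.2). Also,

$$\sum_{i\ge d}\frac2{(i+1)(i+2)}=\frac2{d+1}.$$

Since $P$ is closed and convex, $z(k)\in2dP$. Finally, $2d\lambda_k\le4$. □

In step $k$, the strategy delivers the fraction

$$\phi_j(k)=\min\{1,\,4v_j(x(k))/x_j(k)\}$$

of the backlog of pair $j$. Take $\phi_j(k)=1$ if $x_j(k)=0$. Split the state as $x=x'+x''$, where $x'(0)=g(0)$, $x''(0)=a(0)-g(0)$, and

$$\begin{aligned}
x'_j(k+1)&=(1-\phi_j(k))x'_j(k)+g_j(k+1),\\
x''_j(k+1)&=(1-\phi_j(k))x''_j(k)+a_j(k+1)-g_j(k+1).
\end{aligned}$$

Let $w=x'\wedge z$, and let $y=[x'-z]_+$ be the lag. Then $x=w+y+x''$.

*Claim 4:* $|y(k+1)|\le|y(k)|+\sum_j\phi_j(k)x''_j(k)$.

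*Proof:* Omit the argument $k$. The vector $\lambda w/4$ lies in $P$ by Claim 3, and it is at most $(\lambda/4)x$. Dominance at $\lambda/4$, together with $\lambda\le1$, gives

$$\lambda|w|\le|4v\wedge\lambda x|=\sum_j\min\{\lambda,\phi_j\}x_j .$$

Substituting $x=w+y+x''$, we obtain

$$\sum_j[\lambda-\phi_j]_+w_j\le\sum_j\phi_j(y_j+x''_j). \tag{A.3.3}$$

Since $z\ge w$,

$$\begin{aligned}
x'_j(k+1)-z_j(k+1)&\le(1-\phi_j)(w_j+y_j)-(1-\lambda)w_j\\
&\le(1-\phi_j)y_j+[\lambda-\phi_j]_+w_j .
\end{aligned}$$

The last expression is nonnegative, so it bounds $y_j(k+1)$. Sum over $j$ and use (A.3.3). □

By Claim 4 and the recursion for $x''$, the quantity $|y|+|x''|$ grows by at most $|a(k+1)-g(k+1)|$ from time $k$ to time $k+1$. Its initial value is $|a(0)-g(0)|$. Its value at $T$ is $|x(T)|$, because $z(T)=0$. Therefore

$$|x(T)|\le\sum_{k<T}|a(k)-g(k)|=X^{u^*}(T),$$

which proves (A.3.1).

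Now let $A$ be arbitrary. The strategy $S_\eta$ produces the same control for $A$ as for $A^\eta$. Apply (A.3.1) to the input $A^\eta$, the delayed control $u^*(\cdot-\eta)$, and $T=\eta\lfloor t/\eta\rfloor$. The case $T=0$ is trivial. This gives

$$Y^u(t)\ge Y^u(T)\ge Y^{u^*}(T-\eta)\ge Y^{u^*}(t)-2\eta|C| ,$$

which is the first assertion. The second follows from Claim 2. □

## APPENDIX IV
## PROOF OF THEOREM 3

Consider first a 1-slotted input of finite volume $V$.

*Claim 5:* The batch rule has speed at most $2q+3$.

*Proof:* At any time, at most one window of each scale is in service. Fix a time and a link $e$ that is in use. Let $I$ be the window of smallest scale, say $k$, whose batch is using $e$.

Scales $k,\dots,k+q$ contribute load at most $2C_e$ each. Since $e$ is not closed for $I$,

$$\mu_I\le8mR^{k+1}C_e\le R^{k+q+1}C_e .$$

The windows are nested, so every batch of larger scale now in service is counted in $\mu_I$. Scales above $k+q$ therefore contribute at most $\mu_I/R^{k+q+1}\le C_e$ in total. □

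*Claim 6:* The batch rule satisfies $D(u)\le6V+12R\,D(u^*)$.

*Proof:* Write $k(I)$ for the scale of $I$. Let $\mu(t)$ be the total volume of the batches whose service intervals contain $t$, and put

$$Z=\sum_IR^{k(I)}|b^I|=\int_0^\infty\mu(t)\,dt .$$

Once $R^k\min_eC_e\ge V$, no link is closed and $b^I=r^I$. Hence all traffic is placed in batches, and $Z<\infty$. Traffic in a batch of scale $k$ is delayed by at most $3R^k$, so $D(u)\le3Z$.

Apply Claim 1 to $u^*$. For a window $I$ of scale $k$, let $a^I$ be the traffic that arrives in $I$, and let $g^I$ be the part whose wait is less than $R^k$. This part travels within an interval of length $2R^k$, so $r^I\wedge g^I\in2R^kP$. Deleting its paths through closed links gives a candidate for $b^I$. Since $r^I\le a^I$,

$$|r^I|-|b^I|\le|a^I-g^I|+2R^k\sum_{e\text{ closed for }I}C_e .$$

Batches of scale $k+1$ consist of traffic left over at scale $k$, and batches of scale zero have total volume at most $V$. Thus

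$$Z\le V+R\sum_IR^{k(I)}|a^I-g^I|+\sum_IR^{k(I)}\sum_{e\text{ closed for }I}2R^{k(I)+1}C_e . \tag{A.4.1}$$

In the first sum, a parcel with wait $\omega$ is counted with weight $\sum_{k:R^k\le\omega}R^k\le2\omega$. By Claim 1, this sum is at most $2D(u^*)$.

In the last term, $R^{k(I)}$ is the length of the service interval of $I$, so the term is an integral over time. Fix $t$ and $e$. If $e$ is closed for the window of scale $k$ in service at $t$, then (3.1) gives $R^{k+1}C_e<\mu(t)/(8m)$. The sum of $2R^{k+1}C_e$ over these scales is at most $\mu(t)/(2m)$. Summing over links and integrating bounds the last term by $Z/2$.

Hence (A.4.1) gives $Z\le2V+4R\,D(u^*)$. □

For a general input $A$ of volume $V$, apply the batch rule to $A^\eta$. Holding the arrivals adds at most $\eta V$ to its delay. The delayed reference control has delay at most $D(u^*)+\eta V$ on $A^\eta$. Claim 6 therefore gives

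$$D(u^\eta)\le12R\,D(u^*)+(12R+7)\eta V .$$

Since $R\le2(8m)^{1/q}$, Claims 2 and 5 complete the proof. □

## APPENDIX V
## PROOF OF THEOREM 4

*Definition (networks):* We define networks $G_h$ with unit capacities. Each has a *spine*, which is a directed path from its *entry* to its *exit*. The network $G_0$ is a single link.

For $h\ge1$, a *cell* consists of $\beta/5$ copies of $G_{h-1}$ in series, with the exit of each identified with the entry of the next. A *lane* consists of five cells $F^1,\dots,F^5$ in series. To form $G_h$, join in series $\beta$ cells and then $\beta$ lanes, in the order

$$E_1,\ \dots,\ E_\beta,\quad\text{lane }(1,1),\ \text{lane }(1,2),\ \dots,\ \text{lane }(\beta/2,1),\ \text{lane }(\beta/2,2).$$

The spine of $G_h$ is the concatenation of the spines of these copies. The *destination* of $G_h$ is the last node of $E_\beta$. For each $\tau=1,\dots,\beta/2$, add a new node $o_\tau$. For each lane $(\tau,r)$, add two links:

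- an *on-ramp* from $o_\tau$ to the node between $F^1$ and $F^2$;
- an *off-ramp* from the node between $F^4$ and $F^5$ back to the last node of $E_{2\tau}$.

No ramp of $G_h$ touches its entry or exit, and enclosing networks attach to it only at those two nodes. Consequently, traffic that enters a cell can leave only through its last node. It must first cross all the spine links of the cell in order, since off-ramps lead backward.

The network $G_h$ consists of $6\beta^2/5$ copies of $G_{h-1}$ and $\beta/2$ new nodes. It therefore has at most $\beta^3/2$ times as many nodes as $G_{h-1}$. We use $G_H$ with $H=\lceil40s\rceil\le41s$. It has at most $\beta^{3H}\le\beta^{123s}$ nodes.

*Definition (input):* A *run* of $G_0$ lasts one step and brings no traffic. Its link is called *hot* during that step.

A run of $G_h$ consists of $\beta$ *phases*, each of length $\beta^{h-1}$. At the start of phase $2\tau-1$, a *message* of volume $\beta^{h-1}$ arrives at $o_\tau$, addressed to the destination of this copy of $G_h$. We call it traffic of *level $h$*. An independent fair coin declares one of the lanes $(\tau,1)$ and $(\tau,2)$ *clear* and the other *blocked*. The following cells, and no others, are *busy*:

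| Phase | Busy cells |
|---|---|
| $2\tau-1$ | $E_{2\tau-1}$; $F^1$ and $F^3$ of both lanes $(\tau,r)$ |
| $2\tau$ | $E_{2\tau}$; $F^2$ of both lanes $(\tau,r)$; $F^4$ of the blocked lane; $F^5$ of the clear lane |

During a phase, every copy of $G_{h-1}$ in a busy cell makes a run, using its own independent coins. The input is one run of $G_H$, starting at time zero. It is 1-slotted.

Five cells, and hence $\beta$ copies of $G_{h-1}$, are busy in each phase. There are thus $\beta^{2(H-h)}$ runs of level $h$. The traffic of level $h\ge1$ has volume

$$V_h=\tfrac12\beta^{2H-h},$$

and there are $\beta^{2H}$ combinations of a link and a step in which the link is hot.

*Claim 7:* Every realization has a reference control with delay at most $D_0=H\beta^{2H-1}$.

*Proof:* In phase $2\tau-1$, send message $\tau$ at rate one over the on-ramp of the clear lane and along the spine of $F^2$. Store it at the end of $F^2$. In phase $2\tau$, send it through $F^3$, $F^4$, the off-ramp, and $E_{2\tau+1},\dots,E_\beta$.

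None of these cells is busy while it is used. By induction, traffic of lower levels moves only within busy cells. Hence no link carries two messages at once. The total delay is at most $\sum_{h=1}^H2\beta^{h-1}V_h=D_0$. □

Now fix a deterministic causal strategy of speed $s$. For each realization, divide its traffic into parcels by Claim 1. Say that a parcel *traverses* a cell, or a copy of $G_h$, if it crosses the spine links in order, not necessarily consecutively. In a run of $G_h$, a *chain from phase $a$* is a sequence of cells $Q_a,\dots,Q_\beta$ such that $Q_t$ is busy in phase $t$.

*Claim 8:* If a parcel traverses the cells of such a chain in order during phases $a,\dots,\beta$, then it traverses some $Q_t$ entirely within phase $t$.

*Proof:* Let $t$ be the least index for which the traversal of $Q_t$ is complete by the end of phase $t$. The index $\beta$ qualifies, so $t$ exists. That traversal begins no earlier than phase $t$. This holds by hypothesis if $t=a$, and by minimality if $t>a$. □

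*Claim 9:* A parcel that traverses a copy of $G_h$ within its run crosses at least $\beta^h$ of its links while they are hot.

*Proof:* This is clear for $h=0$. For $h\ge1$, the busy cells form five disjoint chains from phase 1, each lying in spine order. One is $E_1,\dots,E_\beta$. For each $r\in\{1,2\}$, another consists of $F^1$ and $F^2$ of the lanes $(\tau,r)$, in order of $\tau$. For each $r$, a further one consists of $F^3$ and the busy one of $F^4,F^5$ in those lanes.

By Claim 8, five distinct cells are traversed while busy. They contain $\beta$ copies of $G_{h-1}$, each traversed within its run. The claim follows by induction. □

*Definition:* A parcel of message $\tau$ is *lucky* if it crosses the on-ramp of the clear lane during phase $2\tau-1$.

*Claim 10:* An unlucky parcel of level $h$ that is delivered within its run crosses at least $\beta^h/5$ links while they are hot.

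*Proof:* A cell contains $\beta/5$ copies of $G_{h-1}$. By Claim 9, it therefore suffices to find a chain to which Claim 8 applies.

After its on-ramp, the parcel traverses successive cells until it first takes an off-ramp of this copy of $G_h$ or reaches the exit. If it takes the off-ramp of a lane $(\sigma,r)$, it must then traverse $E_{2\sigma+1},\dots,E_\beta$. There are three cases.

1. *It takes the off-ramp of the lane it entered, and that lane is blocked.* Then $F^3,F^4,E_{2\tau+1},\dots,E_\beta$ is a chain from phase $2\tau-1$.

2. *It takes the off-ramp of the lane it entered, and that lane is clear.* Being unlucky, it left $o_\tau$ in phase $2\tau$ or later. Use the chain $F^2,E_{2\tau+1},\dots,E_\beta$ from phase $2\tau$.

3. *It passes that off-ramp.* It then traverses $F^3,F^4,F^5$ of its lane, which supply cells for phases $2\tau-1$ and $2\tau$. Let $(\sigma,r)$ be the lane whose off-ramp it takes, or put $\sigma=\beta/2$ if it reaches the exit first. Continue the chain with $F^1,F^2$ of the lanes $(\tau',1)$ for $\tau<\tau'\le\sigma$, and then with $E_{2\sigma+1},\dots,E_\beta$. □

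Let $f_h$ be the fraction of level $h$ traffic that is lucky. Let $p_h$ be the fraction that is unlucky and delivered within its run, and let $w_h$ be the fraction not delivered within its run. Then $f_h+p_h+w_h\ge1$.

*Claim 11:* $\mathbb E\sum_{h=1}^Hw_h\ge H/4$.

*Proof:* Condition on a given copy of $G_h$ making a run. No link enters $o_\tau$, so the amounts sent over its two on-ramps in phase $2\tau-1$ total at most $\beta^{h-1}$. By causality, these amounts are determined by the input before phase $2\tau$. That input is independent of the coin that selects the clear lane. Hence $\mathbb Ef_h\le1/2$.

A link carries at most $s$ in one step. Counting crossings of hot links and using Claim 10 gives

$$\sum_{h=1}^Hp_hV_h\frac{\beta^h}{5}\le s\beta^{2H},\qquad\text{that is,}\qquad\sum_{h=1}^Hp_h\le10s\le H/4 .$$

The claim follows from $w_h\ge1-f_h-p_h$. □

It remains to bound the delay. Put $W=\beta/2$. A parcel of message $\tau$ that is not delivered within its run has wait at least $\beta^h(W-\tau+1)/W$. Each value of $\tau$ accounts for a fraction $1/W$ of the level $h$ traffic. For given $w_h$, the sum of these bounds is least when the latest messages are the undelivered ones. The level $h$ traffic therefore has total wait at least

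$$V_h\beta^h\int_0^{w_h}\xi\,d\xi=\tfrac14\beta^{2H}w_h^2 .$$

Claims 1 and 11, together with convexity of the square, now give

$$\mathbb ED(u)\ge\frac{\beta^{2H}}4\,\mathbb E\sum_{h=1}^Hw_h^2\ge\frac{H\beta^{2H}}{64}=\frac{\beta D_0}{64}.$$

For a randomized strategy, condition on its random choices. This completes the proof of Theorem 4. □

*Proof of Corollary 3:* Use the construction for speed $2s$, with $\beta$ the largest multiple of 10 not exceeding $n^{1/(246s)}$. Replace each step by $2n$ rounds and each unit of traffic by $n$ packets.

The $n\beta^{h-1}$ packets of a message can be pipelined over a simple path within a phase of $2n\beta^{h-1}$ rounds, so Claim 7 still holds. An algorithm of speed $s$ sends at most $2s$ units of traffic over a link in a step. Claims 8–11 and the final estimate therefore apply with the packets as parcels. The ratio is at least $\beta/64\ge n^{1/(246s)}/128$. □
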